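# A Short Proof of the Resilience Dichotomy for Self-join-free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Deletion propagation and causal explanation both ask how many input tuples must be removed before a query becomes false. This number is the *resilience* of the query. Freire, Gatterbauer, Immerman and Meliou classified its data complexity for self-join-free Boolean conjunctive queries, allowing exogenous relations and functional dependencies on the input relations. Once the query is closed under the dependencies and its dominated atoms are made exogenous, the problem is NP-complete if there is a *triad*, and in PTIME otherwise. We give a short, self-contained proof of this whole theorem. (1) Hardness is a single reduction from vertex cover, given by one formula for all triads. (2) Tractability follows from a direct induction that orders the atoms, and one minimum cut. (3) The query is never rewritten, and functional dependencies need no separate proof. (4) As a by-product, we give a query showing that the companion criterion for *responsibility*, as stated in their July 2015 preprint, fails unless P = NP.

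## 1. Introduction

A query answer that survives many deletions from the database is more robust than one that survives few. Resilience measures this robustness. It is the Boolean form of deletion propagation with source side-effects [3], and it is closely related to causal responsibility [14].

**Example 1.1 (Chain & Triangle).** The witnesses of $A(x),R(x,y),S(y,z)$ are the routes through a layered network, so the resilience of this query is a minimum cut.

Now consider $R(x,y),S(y,z),T(z,x)$, and take a graph whose vertices are numbers. Form all triples $(a,b,e)$ in which $e$ is an edge, $a,b\in e$ and $a\le b$, and project them onto $R$, $S$ and $T$. Each of the three conditions mentions only two coordinates, so the join returns exactly these triples. We will see that the resilience is the number of edges plus the size of a minimum vertex cover.

We show directly that every self-join-free conjunctive query behaves like one of these two.

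**The dichotomy and existing proofs.** The original proof of Freire et al. [5] reduces 3SAT to the triangle query with cyclic gadgets, and then embeds the triangle in any query with a triad, in two cases. For triad-free queries, it orders the endogenous atoms, enlarges the exogenous atoms inductively until the query is *linear*, and applies the flow algorithm of Meliou et al. [14]. Functional dependencies (FDs) are handled by a further system of query rewrites.

Makhija and Gatterbauer gave simpler hardness proofs [12, 13]. The one in [13] uses *independent join paths*, a notion proposed in [6]. One shows that these gadgets imply hardness if they compose without creating additional witnesses, and then constructs one from a triad. The simplest complete proof we know of combines this with the linearization and the FD rewrites of [5].

**Contributions of this paper.** We prove the resilience dichotomy of [5], including FDs, as Theorem 3.6. The only outside results used are that vertex cover is NP-complete [9] and that minimum cuts can be computed in polynomial time.

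*(1) Hardness.* The triples of Example 1.1 work for every triad. The conditions $a\in e$, $b\in e$, $a\le b$ control all witnesses at once. We therefore need no intermediate hard query, no cases for how the triad's atoms overlap, and no theory of gadget composition.

*(2) Tractability.* A short induction orders the relevant atoms so that each separates the earlier ones from the later ones. The network is then read off from the witnesses, without linear queries or dissociation. The induction also fills a gap in the ordering argument of [5] (Remark 3.4).

*(3) Functional dependencies.* Both halves are proved once, with FDs present, using one elementary observation.

*(4) Responsibility.* A separate dichotomy for responsibility is also stated in [5]. We do not reprove it. Instead we show that it declares a polynomial-time problem NP-complete.

**Outline.** Section 2 gives the definitions and Section 3 proves the dichotomy. Section 4 treats responsibility and is not needed for that proof. Section 5 credits related work, and Section 6 concludes.

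## 2. Formal setup

**General notation.** A *query* $q$ is a Boolean conjunction of atoms whose arguments are variables and whose relation symbols are distinct. It need not be connected. We write $\mathrm{var}(A)$ for the set of variables of atom $A$.

A valuation $w$ of the variables turns $A$ into a tuple $A(w)$ of its relation, and we say that $w$ *uses* this tuple. Tuples of different relations are regarded as different. A *witness* of a database $D$ is a valuation that uses only tuples of $D$. The query is fixed, so all witnesses can be listed in polynomial time.

### 2.1 Resilience and functional dependencies

Each atom is *endogenous* or *exogenous*, and only tuples of endogenous atoms may be deleted. A set of tuples *hits* a witness if it contains a tuple that the witness uses. A *contingency set* is a set of endogenous tuples of $D$ that hits every witness.

An FD $X\to y$ is declared on an atom containing the variables $X\cup\{y\}$. It requires tuples of that relation that agree on $X$ to agree on $y$. The same FD may be declared on several atoms. We fix a set $\Phi$ of FDs, possibly empty.

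**Definition 2.1 (Resilience).** $\mathrm{RES}(q;\Phi)$ is the following problem. Given a database $D$ satisfying $\Phi$ and a number $k$, decide whether $D\models q$ and $D$ has a contingency set of size at most $k$.

This problem is clearly in NP.

Let $A^+$ be the smallest superset of $\mathrm{var}(A)$ that contains $y$ whenever it contains $X$, for every FD $X\to y$ in $\Phi$. Without FDs, $A^+=\mathrm{var}(A)$. Note that $\mathrm{var}(A)\subseteq B^+$ if and only if $A^+\subseteq B^+$.

**Observation 2.2 (Agreement).** *In a database satisfying $\Phi$, two witnesses that use the same tuple of $A$ agree on $A^+$.*

*Proof.* The set of variables on which they agree contains $\mathrm{var}(A)$ and is closed under every FD. ∎

### 2.2 Domination and triads

Consider the sets $A^+$ with $A$ endogenous. For each inclusion-minimal one, select one endogenous atom that has it. We call the selected atoms and their tuples *active*. The next observation is the domination rule of [5, 14].

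**Observation 2.3 (Domination).** *In a database satisfying $\Phi$, every contingency set can be replaced by one that is no larger and has only active tuples.*

*Proof.* For an endogenous atom $B$, take an active atom $A$ with $A^+\subseteq B^+$. By Observation 2.2, all witnesses that use a given tuple of $B$ use the same tuple of $A$. Delete that tuple instead. A tuple used by no witness can be dropped. ∎

A *path* is a nonempty sequence of variables in which every two consecutive variables lie in a common set $F^+$. Here $F$ may be any atom of $q$, active or not. The path is *from $A$* if it starts in $A^+$, and *to $C$* if it ends in $C^+$. It *avoids $B$* if it contains no variable of $B^+$.

Paths can be reversed, and a path to an atom can be concatenated with a path from that atom. A path that meets $B^+$ has an initial segment that is a path to $B$.

**Definition 2.4 (Separation, triad).** Atom $B$ *separates* $A$ from $C$ if no path from $A$ to $C$ avoids $B$. A *triad* is a set of three atoms none of which separates the other two.

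In [5], the query is first closed under the FDs, which replaces $\mathrm{var}(A)$ by $A^+$. Atoms with equal variable sets are merged, and dominated atoms are made exogenous. The atoms that remain endogenous are our active atoms. So the hardness criterion of [5] says exactly that three active atoms form a triad.

## 3. Complexity of resilience

### 3.1 Triads encode vertex cover

**Lemma 3.1 (Active triads are hard).** *If three active atoms $S_1,S_2,S_3$ form a triad, then $\mathrm{RES}(q;\Phi)$ is NP-hard.*

*Proof.* Let $G=(V,E)$ be a simple graph with $V\subseteq\mathbb N$, at least one edge, and no isolated vertex. Let $\mathrm{vc}(G)$ be the size of a minimum vertex cover. Put

$$\Theta=\{(a,b,e)\;:\;e\in E,\ \ a\in e,\ \ b\in e,\ \ a\le b\}.$$

Say that a variable $x$ *sees* coordinate $i\in\{1,2,3\}$ if $x\notin S_i^+$. For $t=(t_1,t_2,t_3)\in\Theta$, the valuation $w_t$ gives each variable the list of the coordinates of $t$ that it sees. The database consists of the tuples used by these valuations:

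$$w_t(x)=(t_i)_{i\,:\,x\notin S_i^+},\qquad D=\{A(w_t)\;:\;A\text{ an atom of }q,\ t\in\Theta\}.$$

This database is computable in polynomial time, and each $w_t$ is a witness. It also satisfies every FD $X\to y$. Indeed, $X\subseteq S_i^+$ implies $y\in S_i^+$, so every coordinate seen by $y$ is seen by a variable of $X$. It remains to show that the smallest contingency set has size $|E|+\mathrm{vc}(G)$.

Say that an atom sees coordinate $i$ if one of its variables does. Then $A(w_t)=A(w_{t'})$ exactly when $t$ and $t'$ agree on the coordinates that $A$ sees. The sets $A^+$ of active atoms are pairwise incomparable. Hence **$S_i$ sees the two coordinates other than $i$, and every other active atom sees all three.** We name a tuple of $S_i$ by these two coordinates. An edge $e=\{u,v\}$ with $u<v$ then contributes three rows:

| $t$ | $S_1(w_t)$ | $S_2(w_t)$ | $S_3(w_t)$ |
|---|---|---|---|
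| $(u,u,e)$ | $S_1[u,e]$ | $S_2[u,e]$ | $S_3[u,u]$ |
| $(u,v,e)$ | $S_1[v,e]$ | $S_2[u,e]$ | $S_3[u,v]$ |
| $(v,v,e)$ | $S_1[v,e]$ | $S_2[v,e]$ | $S_3[v,v]$ |

*Every witness $w$ uses the three tuples of some row.* For each atom $A$, choose $t^A\in\Theta$ with $A(w)=A(w_{t^A})$. By Observation 2.2, $w$ agrees with $w_{t^A}$ on $A^+$. So $t^A_i=t^B_i$ whenever $A^+$ and $B^+$ share a variable outside $S_i^+$. The two triad atoms other than $S_i$ are joined by a path that avoids $S_i$, so their triples agree in coordinate $i$. Thus, for some $a,b,e$,

$$t^{S_1}=(\cdot,b,e),\qquad t^{S_2}=(a,\cdot,e),\qquad t^{S_3}=(a,b,\cdot).$$

These triples lie in $\Theta$, so $b\in e$, $a\in e$ and $a\le b$. Hence $(a,b,e)\in\Theta$ is the required row.

*From a vertex cover $C$ to a contingency set.* Delete $S_3[c,c]$ for every $c\in C$. For each edge $e=\{u,v\}$ with $u<v$, delete $S_1[v,e]$ if $u\in C$, and $S_2[u,e]$ otherwise. These $|C|+|E|$ tuples hit every row, and therefore every witness.

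*From a contingency set $\Gamma$ to a vertex cover.* By Observation 2.3, assume that all tuples of $\Gamma$ are active. Let $C=\{c: S_3[c,c]\in\Gamma\}$. An active tuple not of the form $S_3[c,c]$ arises from only one edge, since it either records the third coordinate or is $S_3[u,v]$ with $u<v$. Let $\Gamma_e$ be the set of such tuples of $\Gamma$ that arise from $e=\{u,v\}$.

Hitting $w_{(u,v,e)}$ requires $|\Gamma_e|\ge1$. If $C$ does not cover $e$, then $\Gamma_e$ must hit both $w_{(u,u,e)}$ and $w_{(v,v,e)}$. These share no active tuple, because every active atom sees coordinate 1 or 2. So in that case $|\Gamma_e|\ge2$. Adding to $C$ one endpoint of each uncovered edge therefore gives a vertex cover of size at most $|\Gamma|-|E|$. ∎

### 3.2 Polynomial algorithm for triad-free queries

**Definition 3.2 (Separating order).** An ordering of a set of atoms is *separating* if every atom in it separates each earlier atom from each later atom.

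The reverse of a separating order is separating. Paths always run in the whole query, so separation does not change when we pass to a smaller set of atoms.

**Lemma 3.3 (Triad-free sets can be ordered).** *Every set $\mathcal B$ of atoms that contains no triad has a separating order.*

*Proof.* We use induction on $|\mathcal B|$. Any order works for at most two atoms, so let $|\mathcal B|\ge3$.

Call an atom of $\mathcal B$ an *end* if it separates no two other atoms of $\mathcal B$. Three ends would form a triad, so there are at most two. Fix $P\in\mathcal B$, taking an end if there is one. Then at most one atom other than $P$ is an end.

For $B\in\mathcal B\setminus\{P\}$, let $K(B)$ consist of $P$ and the atoms of $\mathcal B$ that $B$ does not separate from $P$. Then $B\notin K(B)$, and concatenating paths gives:

$(*)$ $B$ separates no two atoms of $K(B)$, and it separates each of them from each atom of $\mathcal B\setminus K(B)$.

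Among the atoms other than $P$ that are not ends, choose $B$ with $K(B)$ largest. Put $K=K(B)$ and $M=\mathcal B\setminus K$. Then:

$(**)$ $K(C)=K$ for every $C\in M$ that is not an end.

Indeed, $B$ separates $P$ from $C$, so a path from $P$ that avoids $B$ also avoids $C$. Thus $K\subseteq K(C)$, and equality follows from the choice of $B$.

The set $K\cup\{B\}$ is smaller than $\mathcal B$, since otherwise $B$ would be an end by $(*)$. So it has a separating order. By $(*)$, $B$ is first or last in that order, and we may assume it is last.

The set $M$ omits $P$, so it too has a separating order. It contains at most one end of $\mathcal B$. Such an end must be first or last, and we may assume it is last.

Now list $K$ in the first order, followed by $M$ in the second. Let $A,C,F$ appear in this list in that order. We check that $C$ separates $A$ from $F$. This is known if all three lie in $K$ or all three lie in $M$, so let $A\in K$ and $F\in M$.

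- Suppose $C\in M$. It is not last, so it is not an end. By $(**)$ we have $K(C)=K$, and $(*)$ applied to $C$ gives the claim.
- Suppose $C\in K$. By $(*)$, every path from $A$ to $F$ begins with a path from $A$ to $B$. That segment meets $C^+$, because $C$ lies between $A$ and $B$ in the first order. ∎

**Remark 3.4 (Insertion is not enough).** The ordering argument of [5] inserts the atoms one at a time and asserts that each has exactly one possible place. This can fail. For the query $A(x,a),B(x,b),C(x,c),F(a,d)$, the order $B,A,C$ is separating, but $F$ cannot be inserted anywhere in it. Yet $F,A,B,C$ is a separating order.

**Lemma 3.5 (Separating orders give minimum cuts).** *Let $B_1,\dots,B_n$ be a separating order of some of the atoms, with $n\ge1$. Given $D$ satisfying $\Phi$, we can find in polynomial time a smallest set of tuples of these atoms that hits every witness. We may also forbid any given tuples, and detect when no such set remains.*

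*Proof.* Build a layered directed graph whose inner nodes are tuples. It is the union, over all witnesses $w$, of the routes

$$\text{source}\to B_1(w)\to B_2(w)\to\cdots\to B_n(w)\to\text{sink}.$$

We claim that the inner nodes $r_1,\dots,r_n$ of *every* source–sink route are used by a single witness.

Some witness uses $r_1$. Suppose that a witness $w$ uses $r_1,\dots,r_i$, where $i<n$. The arc $r_i\to r_{i+1}$ comes from a witness $w'$, and $w'$ agrees with $w$ on $B_i^+$ by Observation 2.2. Let $Y$ be the set of variables that lie on paths from $B_{i+1}$ avoiding $B_i$. Define $w''$ to equal $w'$ on $Y$ and $w$ elsewhere. Then $w''$ agrees with $w'$ on all of $Y\cup B_i^+$.

Let $F$ be any atom of $q$. If $F^+$ meets $Y$, then $F^+\subseteq Y\cup B_i^+$, so $F(w'')=F(w')$. Otherwise $F(w'')=F(w)$. Hence $w''$ is a witness. It uses $r_{i+1}$, since $B_{i+1}^+\subseteq Y\cup B_i^+$. It also uses $r_1,\dots,r_i$, since $Y$ misses $B_i^+$ by definition and misses $B_1^+,\dots,B_{i-1}^+$ by separation. The claim follows by induction.

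So a set of inner nodes hits every witness exactly when it disconnects the source from the sink. A smallest such set is a minimum vertex cut, where forbidden nodes get infinite capacity. ∎

### 3.3 Dichotomy of resilience

**Theorem 3.6 (Dichotomy of resilience, with FDs [5]).** *Let $q$ be a self-join-free Boolean conjunctive query, possibly with exogenous atoms, and let $\Phi$ be a set of FDs on its relations. If three active atoms form a triad, then $\mathrm{RES}(q;\Phi)$ is NP-complete. Otherwise it is in PTIME.*

*Proof.* The problem is in NP, so Lemma 3.1 gives the first statement. Suppose that the active atoms contain no triad. If there are none, nothing can be deleted and the answer is always no. Otherwise Lemma 3.3 orders them, and Lemma 3.5 finds a smallest contingency set of active tuples. By Observation 2.3, it is a smallest contingency set. ∎

This is the FD dichotomy of [5]. The case $\Phi=\emptyset$ is their basic dichotomy of resilience.

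## 4. A counterexample for responsibility

The responsibility problem $\mathrm{RSP}(q)$ takes a database $D$, a tuple $r$ and a number $k$. It asks whether some set $\Gamma$ of at most $k$ endogenous tuples satisfies $D-\Gamma\models q$ and $D-\Gamma-\{r\}\not\models q$.

In [5], a variable of an atom $F$ is *solitary* if no other endogenous atom can be reached from it without using another variable of $F$. The atom $F$ is *fully dominated* if each of its non-solitary variables occurs in an atom whose variable set is a proper subset of $\mathrm{var}(F)$. The responsibility dichotomy in the July 2015 preprint asserts that $\mathrm{RSP}(q)$ is NP-complete whenever a triad of endogenous atoms remains after the fully dominated atoms are made exogenous. The next proposition refutes this, unless P = NP.

**Proposition 4.1 (An easy query with a triad).** *Consider the following query, with all atoms endogenous and no FDs:*

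$$q_0 \;:\!-\; A(x),\,B(y),\,S(y,z),\,T(z,x),\,U(x,y,u,v),\,U'(x,y,u,v').$$

*No atom is fully dominated and $\{S,T,U\}$ is a triad, but $\mathrm{RSP}(q_0)$ is in PTIME.*

*Proof.* Every atom has a non-solitary variable that lies in no atom properly contained in it. Take $x$ for $A$, $y$ for $B$, $z$ for $S$ and $T$, and $u$ for $U$ and $U'$. The one-variable paths $z$, $x$ and $y$ show that $\{S,T,U\}$ is a triad.

Given $(D,r,k)$, try each witness $w$ of $D$ as the one that survives $\Gamma$, and forbid the tuples it uses. We need a smallest set $\Gamma$ without forbidden tuples that hits every witness of $D'=D-\{r\}$.

Call a witness, or a tuple of $U$ or $U'$, *central* if it agrees with $w$ on $x$ and $y$. A non-central tuple of $U$ or $U'$ in $\Gamma$ can be replaced by the tuple of $A$ or $B$ on which it differs from $w$, or dropped if that tuple is absent. So assume $\Gamma=\Gamma_0\cup\Gamma_1$, where $\Gamma_0$ consists of central tuples of $U,U'$ and $\Gamma_1$ consists of tuples of $A,B,S,T$. Let $J$ be the set of joining pairs of central tuples of $U$ and $U'$ in $D'$.

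*Case 1: some pair in $J$ is disjoint from $\Gamma_0$.* Any central witness of $D'$ can be changed on $u,v,v'$ to use that pair. The changed witness must be hit by $\Gamma_1$, and then so is the original. Hence we may take $\Gamma_0=\emptyset$.

*Case 2: $\Gamma_0$ meets every pair in $J$.* Every set of central tuples with this property hits exactly the central witnesses of $D'$. So we may take $\Gamma_0$ to be any smallest such set without forbidden tuples. Lemma 3.5, applied to the two-atom query $U,U'$ on the central tuples, finds one if it exists.

This leaves at most two candidates for $\Gamma_0$. The order $A,T,S,B$ is separating, because $\mathrm{var}(A)\subseteq\mathrm{var}(T)$ and $\mathrm{var}(B)\subseteq\mathrm{var}(S)$. So for each candidate, Lemma 3.5 applied to $D'-\Gamma_0$ finds a best $\Gamma_1$ or reports that there is none. ∎

## 5. Related work

**Hardness.** Theorem 3.6 and the notion of a triad are due to Freire et al. [5]. Our valuation $w_t$ is their assignment of values to seven classes of variables, written as one formula. They also observed that this assignment respects the FDs of a closed query.

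The idea of replacing each edge of a graph by a short chain of witnesses comes from the work on independent join paths [6, 13]; see also [12]. The count $|E|+\mathrm{vc}(G)$ is Poljak's observation on subdividing every edge twice [15]. What we add is the description of the whole instance by $\Theta$, which makes the analysis of unintended witnesses immediate.

**Flows.** Minimum cuts were applied to linear queries by Meliou et al. [14], and they also underlie the linear-programming results of [13]. The splicing in Lemma 3.5 is the familiar fact that a join decomposes along a separator. A similar exchange property gives tractability for local regular path queries [1].

**Asteroidal triples.** Triads are a form of the asteroidal triples of Lekkerkerker and Boland [10]. When $\mathcal B$ contains every atom and there are no FDs, Lemma 3.3 is the nontrivial direction of Tucker's characterization of the consecutive-ones property by asteroidal triples [16]. Halin [8] and Cameron, Hoàng and Lévêque [4] gave short proofs of the Lekkerkerker–Boland theorem, using simplicial decompositions and clique trees. Choosing a separator that leaves a largest component is a standard device in that area. We need a version in which paths may pass through atoms that are not being ordered, and we prove it without these results.

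**Other query classes.** For queries with self-joins and for path queries, see [1, 2, 6, 7, 11].

## 6. Discussion and outlook

**Summary.** For self-join-free conjunctive queries with FDs, the resilience dichotomy rests on three lemmas. An active triad encodes vertex cover, a triad-free set of atoms has a separating order, and a separating order turns witnesses into the routes of a network.

**Responsibility.** In $q_0$, the atoms $U$ and $U'$ are harmless as a group, although neither is fully dominated. A corrected criterion has to account for such groups, and we do not give one here.

**Self-joins.** Lemma 3.3 is purely combinatorial and also holds with self-joins. Lemmas 3.1 and 3.5 use the fact that different atoms never share a tuple, so they do not carry over directly.

## Appendix A. Nomenclature

| Symbol | Meaning |
|---|---|
| $A(w)$ | tuple of atom $A$ used by valuation $w$ |
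| $A^+$ | closure of $\mathrm{var}(A)$ under the FDs $\Phi$ |
| $\Gamma$ | set of deleted tuples |
| $\Theta$, $w_t$ | triples and valuations of the reduction |
| $\mathrm{vc}(G)$ | size of a minimum vertex cover of $G$ |
| $K(B)$ | $P$ together with the atoms of $\mathcal B$ that $B$ does not separate from $P$ |
| $\mathrm{RES}$, $\mathrm{RSP}$ | the resilience and responsibility problems |
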